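# Optimal Radio Frequency Energy Harvesting without the Markov Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** A wireless node that tries to harvest ambient radio frequency (RF) energy gains energy if a source is on, loses energy if it is off, and observes nothing while it sleeps. For a Gilbert–Elliott source, Zou, Gidmark, Charalambous and Johansson showed that the node should sleep for a fixed time after each failure. That time depends on the source through the mean lengths of its on and off periods. We ask what a node can guarantee if these statistics are correct but the source need not be Markov.

We solve this problem exactly. An optimal policy fixes disjoint time windows in advance, wakes at the start of each, and harvests until the first failure or the end of the window. We construct a source on which no policy does better, even one that knows the law of the source. The result covers finite and infinite horizons, discounting, and a class of time-varying statistics. For constant statistics the windows are periodic and the value has a closed form. The Markov chain is not the worst case, and the policy designed for it can lose energy where periodic windows are guaranteed to gain. The long-run guarantee can also be attained without knowing the statistics.

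## I. Introduction

Ambient RF energy arrives in bursts, and a node spends energy to find out whether a burst is in progress. A node that checks too often drains its battery, while one that checks too rarely misses much of the supply. The sleep schedule therefore decides whether harvesting pays at all.

Zou et al. [1] studied this trade-off for a positively correlated two-state Markov chain. They proved that, when harvesting is worthwhile, the node should continue after a success and sleep for a constant number of slots after a failure. Similar rules are optimal for transmission over a Gilbert–Elliott channel [2]. In [1] the sleeping time is tabulated against the fraction of good slots and the mean outage length.

These two statistics can be measured for any on/off source. The Markov property is a much stronger claim, since it makes all bursts and outages independent and geometric. Learning methods such as those of [1], [3] estimate the transition probabilities but keep this claim. Robust dynamic programming [4] lets the probabilities vary, but still constrains them conditionally on the whole past.

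Three other lines of work are close to ours. Yang and Chen [5] found a maximin policy for *spending* harvested energy under independent arrivals. Inspection theory has square-root rules for checking a unit that fails once, as well as minimax schedules for unknown or partly known lifetime laws [6]–[9]. Our formula for the period is of that type. Here, however, a burst may end unseen, and successive bursts and outages may be arbitrarily dependent. Finally, extremal bounds for binary variables with pairwise marginals prescribed on a tree are given in [10]–[12]. These concern a fixed event, whereas we need a single law that defeats every adaptive policy.

The question of this paper is how much energy can be guaranteed from the transition statistics alone, and by which policy. We know of no earlier answer. Our contributions are the following.

- We prove that a schedule of windows fixed in advance is exactly maximin among all adaptive, randomized policies, and we construct a least favourable source.
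- For constant statistics we obtain closed forms on the whole parameter range of [1]. We also solve the stationary problem when the full burst-length law is known and satisfies a hazard-rate bound.
- We compute the worst case of the policy of [1] when the mean burst is at least as long as its checking interval. We also bound what is lost by using windows when the source really is Markov.
- We give an algorithm that attains the long-run guarantee with no knowledge of the source.

Section II sets up the model. Section III treats known statistics and Section IV unknown statistics. Section V contains examples, and Section VI concludes.

## II. System Model

Time slots are $t=0,\dots,T-1$, with $T\le\infty$. The source state $s_t$ is good ($G$) or bad ($B$) and is unaffected by the node. As in [1], harvesting reveals $s_t$ and yields $r_1>0$ in state $G$ and $-r_0<0$ in state $B$. Sleeping yields neither reward nor observation.

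A policy $\pi$ chooses each action from its past observations and a random seed independent of the source. We write $J(\pi,\mathbb P)$ for its expected discounted reward when the source has law $\mathbb P$. The discount factor is $\gamma\in(0,1]$, with $\gamma<1$ if $T=\infty$. The *average reward* is $\liminf_{T\to\infty}J/T$ with $\gamma=1$.

The node is given
$$b_0=\mathbb P(s_0=G),\qquad p_t=\mathbb P(s_t=B\mid s_{t-1}=G),\qquad q_t=\mathbb P(s_t=G\mid s_{t-1}=B)\qquad(t\ge1).$$
Let $\mathcal A$ be the set of all laws with these values. The Markov chain is one of them. The goal is to maximize $\min_{\mathbb P\in\mathcal A}J(\pi,\mathbb P)$.

The data determine $b_t\triangleq\mathbb P(s_t=G)$. They also determine the probabilities $a_t$, $e_t$ and $d_t$ that $s_{t-1}s_t$ equals $BG$, $GB$ and $BB$, respectively. With the convention $s_{-1}=B$ and $b_{-1}=0$,
$$b_t=b_{t-1}+a_t-e_t,\qquad a_t+d_t=1-b_{t-1},\qquad e_t+d_t=1-b_t.\tag{1}$$
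Let $\tau\triangleq r_0/(r_0+r_1)$ be the success probability at which one attempt breaks even. For general data we assume that, within the horizon,
$$1-p_t\ge\tau\qquad\text{and}\qquad e_{t+1}\ge\tau e_t.\tag{2}$$

**Remark 1.** The first condition says that an attempt right after a good slot does not lose energy on average. If $p_t$ is constant or nondecreasing, the second follows from the first, whatever $b_0$ and $q_t$ are, because $e_{t+1}=p_{t+1}b_t\ge p_t(1-p_t)b_{t-1}$.

**Remark 2.** By *constant statistics* we mean $p_t=p>0$, $q_t=q>0$ and $b_0=\Pi_G\triangleq q/(p+q)$. We then write $T_G=1/p$, $T_B=1/q$ and $f=1/(T_G+T_B)$, so that $a_t=e_t=f$ for $t\ge1$. In this case $\mathcal A$ contains every stationary ergodic source with mean burst length $T_G$ and mean outage length $T_B$, and $f$ is the number of bursts per slot.

## III. Optimal Structured Policy with Known Transition Statistics

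We first describe a family of policies and a family of sources, and show that together they contain a saddle point. We then specialize to constant statistics.

### A. Window policies and block sources

A *window policy* is a fixed family of disjoint intervals $[i,k]$ of slots. In each interval the node harvests from slot $i$ until the first failure or the end of the interval. At all other times it sleeps. For $i\le j$ and $i\le k$, define
$$D_{i,j}\triangleq r_1\Big(b_i-\sum_{u=i+1}^{j}e_u\Big)-r_0e_j,\qquad U(i,k)\triangleq\sum_{j=i}^{k}\gamma^jD_{i,j}-\gamma^ir_0d_i .$$

By (1), the first slot of the window $[i,k]$ has expected reward $D_{i,i}-r_0d_i$. A later slot $j$ is a failure with probability at most $e_j$. It is a success with probability
$$\mathbb P(s_i=\dots=s_j=G)\ge b_i-\sum_{u=i+1}^j e_u,$$
which is the Hunter–Worsley union bound on a path [10], [11]. Hence, even without (2), a window policy satisfies
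$$J(\pi,\mathbb P)\ge\sum_{[i,k]\in\pi}U(i,k)\qquad\text{for all }\mathbb P\in\mathcal A.\tag{3}$$

Let $V$ be the supremum of the right side over all window families, including the empty one. For finite $T$, it is the value $V_0$ of the recursion
$$V_T=0,\qquad V_i=\max\Big\{V_{i+1},\ \max_{i\le k<T}\big[U(i,k)+V_{k+1}\big]\Big\}.$$
This has the form of the Wagner–Whitin lot-sizing recursion [13] and takes $O(T^2)$ operations.

A *block source* is one whose path, possibly after an initial segment, is cut into consecutive blocks. Each block is a *burst block* $G^\ell B$ or a *pause* $B^k$, with $\ell,k\ge1$, truncated at the horizon. Given that a block starts at slot $t$, it is independent of $s_0,\dots,s_{t-1}$. For $j\ge t$, define:

- $m_{t,j}$, the probability that a burst block starts at $t$ and $s_t=\dots=s_j=G$;
- $\beta_{t,j}$, the probability that a pause starts at $t$ and contains slot $j$.

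The expected reward available in slot $j$ from a burst block that starts at $t$ is
$$c_{t,t}=r_1m_{t,t},\qquad c_{t,j}=r_1m_{t,j}-r_0(m_{t,j-1}-m_{t,j})\quad(j>t).\tag{4}$$
When these numbers are nonnegative, Lemma 3 below shows that no policy collects more in expectation from a block starting at $t$ than
$$\Delta_t\triangleq\max\Big\{0,\ \max_{t\le i<T}\Big[\sum_{j=i}^{T-1}\gamma^jc_{t,j}-\gamma^ir_0\beta_{t,i}\Big]\Big\}.\tag{5}$$
The pauses thus act as decoys. Whenever the node wakes, the risk of landing in a pause offsets part of the value of landing in a burst.

### B. Optimality of the window policy

**Proposition 1.** *Under (2),*
$$\max_\pi\min_{\mathbb P\in\mathcal A}J(\pi,\mathbb P)=\min_{\mathbb P\in\mathcal A}\max_\pi J(\pi,\mathbb P)=V.$$
*A window policy earns at least $V$ on every source in $\mathcal A$, and there is a source in $\mathcal A$ on which no policy earns more than $V$.*

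*Proof.* We use Lemmas 1–3, which close this section. Suppose first that $T<\infty$. By (3), it suffices to construct the source.

Lemmas 1 and 2 provide nonnegative arrays $m_{t,j}$ and $\beta_{t,j}$, both nonincreasing in $j$, for which the numbers (4) are nonnegative and
$$m_{j,j}=a_j,\qquad\sum_{t\le j}m_{t,j}=b_j,\qquad\sum_{t\le j}\beta_{t,j}=d_j,\qquad\sum_t\Delta_t\le V.\tag{6}$$

Put $\nu_t=a_t+\beta_{t,t}$, and generate blocks one after another from slot $0$. A block starting at $t$ is drawn independently of the past. It is a burst block that is still good at slot $j$ with probability $m_{t,j}/\nu_t$. It is a pause containing slot $j$ with probability $\beta_{t,j}/\nu_t$. Monotonicity makes this a probability law. If $\nu_t=0$, use any law.

We claim that a block starts at $j$ with probability $\nu_j$. For $j=0$ we have $\nu_0=a_0+d_0=1$. Assume the claim before slot $j$. By (1) and (6), slot $j$ is:

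- a good slot of an earlier block with probability $\sum_{t<j}m_{t,j}=b_{j-1}-e_j$;
- the closing $B$ of a burst block with probability $\sum_{t<j}(m_{t,j-1}-m_{t,j})=e_j$;
- part of an earlier pause with probability $d_j-\beta_{j,j}$.

The remaining probability is $1-b_{j-1}-d_j+\beta_{j,j}=\nu_j$, which proves the claim.

Thus $m$ and $\beta$ are the arrays of this block source. Moreover $\mathbb P(s_j=G)=b_j$ and $\mathbb P(s_{j-1}s_j=GB)=e_j$, so the source lies in $\mathcal A$. By Lemma 3, every policy earns at most $\sum_t\Delta_t\le V$ on it.

Now let $T=\infty$ and $\gamma<1$, and allow unbounded windows. Code a window family by marking each slot as opening a window, continuing one, or lying outside all windows. The codes form a compact set in the product topology. Since $|D_{i,j}|\le r_0+r_1(j+1)$, the sum in (3) converges uniformly over families. Hence $V$ is attained and is the limit of the finite-horizon values.

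Extend each finite-horizon source by Markov transitions, and take a weak limit point as the horizon grows. The limit lies in $\mathcal A$. Because $J(\pi,\cdot)$ is weakly continuous, no policy earns more than $V$ on it. ∎

### C. Constant statistics

In this subsection we exclude only the region $1-p<\tau<q$. The assumption $1-p>q$ of [1] already excludes it.

**Proposition 2.** *For constant statistics, $T=\infty$ and $\gamma<1$, the maximin value is*
$$V=\max\Big\{0,\ \sup_{n\ge1}\frac{U_n}{1-\gamma^n}\Big\},\qquad U_n\triangleq f\Big[r_1T_G-r_0T_B+\sum_{j=1}^{n-1}\gamma^j\big(r_1(T_G-j)-r_0\big)\Big].$$
*If $V>0$, it is optimal to tile time with windows of a maximizing length $n$. Otherwise it is optimal never to harvest.*

*Proof.* We have $U(i,i+n-1)=\gamma^iU_n$. Let $v$ be the displayed value. The window contributes at most $v(\gamma^i-\gamma^{i+n})$, so disjoint windows contribute at most $v$ in total. The summands of $U_n$ are eventually negative. If $v>0$, the supremum is therefore attained at a finite $n$, and tiling achieves it.

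If $1-p\ge\tau$, Proposition 1 applies by Remark 1. Otherwise both $1-p$ and $q$ are at most $\tau$. Under the Markov chain every attempt then has nonpositive conditional expected reward. The maximin value is $0$, and (3) forces $v=0$. ∎

We call the tiling the *periodic policy* with period $n$. It harvests after every success and at every multiple of $n$. Unlike the policy of [1], it does not restart its timer after a failure.

The source built in Proposition 1 need not be stationary. The next result shows that, in the long run, it does not help the node to know that the source is stationary with independent bursts and outages. Define
$$W_n\triangleq r_1\Big(T_G-\frac{n-1}{2}\Big)-r_0\Big(1+\frac{T_B-1}{n}\Big),\qquad W\triangleq\max\{0,\max_nW_n\}.$$
Comparing $W_{n+1}$ with $W_n$ shows that a best period is the least $n\ge1$ with
$$n(n+1)\ge 2r_0(T_B-1)/r_1 .$$
This period does not depend on $T_G$.

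**Proposition 3.** *Assume constant statistics.*

*(a) Let $F$ be a law of the burst length $\ell$, with mean $T_G$ and $\mathbb P(\ell=j)\le(1-\tau)\mathbb P(\ell\ge j)$ for all $j$. Put $c_j=r_1\mathbb P(\ell\ge j)-r_0\mathbb P(\ell=j-1)$ for $j\ge1$. Over stationary sources in $\mathcal A$ with burst-length law $F$, the maximin average reward is $fW_F$, where*
$$W_F=\sup_{n\ge1}\Big\{\sum_{j\ge1}c_j\min(j/n,1)-\frac{r_0(T_B-1)}{n}\Big\}.\tag{7}$$

*(b) Over all of $\mathcal A$, the maximin average reward is $fW$.*

*In both cases a periodic policy or permanent sleep is optimal, and a stationary source with independent bursts and outages is least favourable.*

*Proof.* (a) The hazard bound gives $c_j\ge0$, and $\sum_jc_j=r_1T_G-r_0$. View a stationary source as two-sided. A slot in position $j$ of a maximal word $G^\ell B$ is harvested as the $h$-th slot of a window exactly when $j\ge h$. The only other possible attempt is in the first slot of a window, when that slot and its predecessor are both bad. This has probability $f(T_B-1)$.

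A window of length $n$ therefore earns
$$f\Big[\sum_jc_j\min(j,n)-r_0(T_B-1)\Big]$$
in expectation, which proves the lower bound. The terms of (7) tend to $0$, so either $W_F=0$ or the supremum is attained.

For the upper bound we choose $y_k\ge0$ with $\sum_kky_k=r_0(T_B-1)$, as follows.

- If $\sum_kkc_k\le r_0(T_B-1)$, take $y_k=c_k$ and then increase $y_1$ as needed.
- Otherwise let $n$ be least with $\sum_{k\le n}kc_k>r_0(T_B-1)$. Take $y_k=c_k$ for $k<n$, the required $y_n\in[0,c_n)$, and $y_k=0$ for $k>n$.

Draw independent blocks, giving weight $r_0$ to a burst block with $\ell\sim F$ and weight $y_k$ to the pause $B^k$. Take the stationary version of this process. Its bursts and outages are independent, and its mean outage length is $1+\sum_kky_k/r_0=T_B$.

For $t\ge1$ we have $c_{t,t+j-1}=fc_j$ and $r_0\beta_{t,t+j-1}=f\sum_{k\ge j}y_k$. With $\gamma=1$ this gives $\Delta_t\le f\sum_j(c_j-y_j)^+$. The block covering slot $0$ is almost surely finite, so it contributes $o(T)$ in expectation. By Lemma 3, no policy has average reward above $f\sum_j(c_j-y_j)^+$.

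In the first case this bound is $0$. In the second,
$$\sum_j(c_j-y_j)=\sum_j(c_j-y_j)\min(j/n,1)=\sum_jc_j\min(j/n,1)-\frac{r_0(T_B-1)}n\le W_F.\tag{8}$$

(b) For $\gamma=1$ we have $U_n=nfW_n$, so (3) gives the lower bound. If $1-p<\tau$, the Markov chain gives the upper bound $0$, as in Proposition 2.

Otherwise $\mu\triangleq T_G-r_0/r_1\ge1$. Let $Y$ have mean $\mu$ and take values in $\{\lfloor\mu\rfloor,\lceil\mu\rceil\}$. Let $Z$ be independent of $Y$, with $\mathbb P(Z=k)=(1-\tau)\tau^k$ for $k\ge0$. Then $\ell=Y+Z$ has mean $T_G$. Since $r_1\tau=r_0(1-\tau)$, conditioning on $Y$ gives $c_j=r_1\mathbb P(Y\ge j)\ge0$.

Apply the construction of (a) to this law. In the first case the bound is $0$. In the second, $c_n>0$ forces $c_j=r_1$ for all $j<n$, so the sum in (8) equals $W_n\le W$. ∎

### D. Comparison with a fixed sleeping time

Let $\pi^N$ be the policy of [1], which harvests after a success and sleeps for $N$ slots after a failure. We let it harvest in slot $0$.

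**Proposition 4.** *Assume constant statistics with $1-p>q$, and let $n=N+1$.*

*(a) If $T_G\ge n$, the least average reward of $\pi^N$ over $\mathcal A$ is $f(W_n-r_1N/2)$.*

*(b) On the Markov chain, the average reward of $\pi^N$ exceeds that of the periodic policy with period $n$ by at most $fr_0N/n$.*

*(c) If $W>0$ and $q<\tau$, the optimal average reward on the Markov chain is strictly greater than $fW$.*

Restarting the timer thus gains less than $r_0$ per burst when the Markov model is right. In the setting of (a), it lowers the guarantee by $r_1N/2$ per burst.

*Proof.* (a) On any path, $\pi^N$ misses at most $N$ slots of each burst. It fails at most $1+(k-1)/n$ times in an outage of length $k$. Taking expectations gives the lower bound.

For equality, take a stationary source with independent bursts of length at least $n$ and outages of length congruent to $1$ modulo $n$. Such laws exist with means $T_G$ and $T_B$. Every complete burst is detected. From then on, the node fails in positions $1,1+n,\dots,k$ of each outage and misses $N$ slots of the next burst.

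(b) Let $H$ and $\phi$ be the long-run rates of successes and failures of $\pi^N$. Then $\phi=(1-H)/n\ge(1-\Pi_G)/n$. The periodic policy has failure rate at most $(1-\Pi_G+Nf)/n$. It remains to show that its success rate is at least $H$.

The probability of state $G$, $j$ slots after a bad slot, is $g_j=\Pi_G(1-(1-p-q)^j)$, which increases in $j$. Under $\pi^N$, each burst starts $j\in\{1,\dots,n\}$ slots after the latest failure. These cases occur at rates $\phi q(1-g_{j-1})$, which decrease in $j$ and sum to $f$. In case $j$ the burst yields $T_G(1-p)^{n-j}$ successes on average, which increases in $j$. Chebyshev's sum inequality gives
$$H\le\frac{\Pi_G}{n}\sum_{h=0}^{n-1}(1-p)^h .$$
The right side is the success rate of the periodic policy.

(c) The condition $q<\tau$ is equivalent to $W_2>W_1$. Hence $W>W_1$, and a best period $n^\star$ is at least $2$.

Run the periodic policy with period $n^\star$ on the Markov chain, and cut time at its failures. Each piece is a cycle of some $\pi^j$ with $j<n^\star$. The case $j=0$ has positive frequency, since the last slot of a window can be a failure. The average reward, which is at least $fW$, is therefore a convex combination of the average rewards of these policies, with positive weight on $\pi^0$. As $\pi^0$ earns $fW_1<fW$, some $\pi^j$ earns more than $fW$. ∎

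In the remaining lemmas $T$ is finite and all indices are less than $T$.

**Lemma 1.** *Assume (2), and put $c_{t,j}=\min\{r_1a_t,D_{t,j}^+\}$ for $t\le j$.*

*(i) $D_{t,t}\ge0$, and both $D_{t,j}$ and $c_{t,j}$ are nonincreasing in $j$.*

*(ii) $\sum_{t\le i}c_{t,j}=D_{i,j}^+$ for $i\le j$.*

*(iii) There are numbers $a_t=m_{t,t}\ge m_{t,t+1}\ge\dots\ge0$ that satisfy (4) and $\sum_{t\le j}m_{t,j}=b_j$.*

*Proof.* We have $D_{0,0}=r_1a_0$. By (1) and (2),
$$\begin{aligned}
D_{t,j+1}-D_{t,j}&=-(r_0+r_1)(e_{j+1}-\tau e_j)\le0,\\
D_{t,j}-D_{t-1,j}&=r_1a_t &&(t\ge1),\\
D_{t-1,t}&=(r_0+r_1)\big[(1-\tau)b_{t-1}-e_t\big]\ge0 &&(t\ge1).
\end{aligned}$$
These give (i). They also give $D_{t,t}\ge r_1a_t$, so $c_{t,t}=r_1a_t$. Furthermore, $c_{0,j}=D_{0,j}^+$ and $c_{t,j}=D_{t,j}^+-D_{t-1,j}^+$ for $t\ge1$. Summing over $t$ proves (ii).

For (iii), set $m_{t,t}=a_t$ and
$$m_{t,j}=\tau m_{t,j-1}+(1-\tau)c_{t,j}/r_1\qquad(j>t),$$
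which is (4) rearranged. Since $c_{t,j}$ is nonincreasing, induction gives $c_{t,j}/r_1\le m_{t,j}\le m_{t,j-1}$.

The sum identity holds at $j=0$. If it holds at $j-1$, then by (ii)
$$\sum_{t<j}m_{t,j}=\tau b_{j-1}+\frac{D_{j-1,j}}{r_0+r_1}=b_{j-1}-e_j .$$
Adding $m_{j,j}=a_j$ gives $b_j$. ∎

**Lemma 2.** *With $c_{t,j}$ as in Lemma 1, there are numbers $\beta_{t,t}\ge\beta_{t,t+1}\ge\dots\ge0$ such that $\sum_{t\le i}\beta_{t,i}=d_i$ for all $i$ and $\sum_t\Delta_t\le V$.*

*Proof.* Consider the linear program
$$\text{maximize }\sum_{t\le j}z_{t,j}\quad\text{subject to}\quad0\le z_{t,j}\le\gamma^jc_{t,j},\qquad\sum_{(t,j):\,t\le i\le j}z_{t,j}\le\gamma^ir_0d_i\ \text{ for all }i.$$
Its dual minimizes $\sum_i\gamma^ir_0d_i\theta_i+\sum_{t\le j}\gamma^jc_{t,j}\xi_{t,j}$ over $\theta,\xi\ge0$ with $\xi_{t,j}+\theta_t+\dots+\theta_j\ge1$.

An incidence matrix of intervals, with an identity matrix appended, is totally unimodular. A linear program with such a matrix, an integral right side and a finite optimum has an integral optimal solution [14, Ch. 19]. We may thus take $\theta$ to be the indicator of a set $\sigma$ of slots, and $\xi_{t,j}$ the indicator that $[t,j]$ misses $\sigma$.

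For $i\in\sigma$, let $i'$ be the next element of $\sigma$, or $T$ if there is none. By duality and Lemma 1(ii), every optimal $z$ satisfies
$$\begin{aligned}
\sum_{t\le j}(\gamma^jc_{t,j}-z_{t,j})&=\sum_{[t,j]\cap\sigma\ne\emptyset}\gamma^jc_{t,j}-\sum_{i\in\sigma}\gamma^ir_0d_i\\
&=\sum_{i\in\sigma}\Big[\sum_{j=i}^{i'-1}\gamma^jD_{i,j}^+-\gamma^ir_0d_i\Big]\le V.
\end{aligned}\tag{9}$$
For the last step, Lemma 1(i) shows that each bracket equals $U(i,k)$, where $k$ is the last $j<i'$ with $D_{i,j}\ge0$. These windows are disjoint.

Choose an optimal $z$ that minimizes $\sum jz_{t,j}$, and write $y_{t,j}=\gamma^{-j}z_{t,j}$. If $y_{t,j+1}>0$, then $y_{t,j}=c_{t,j}$. Otherwise we could move mass from $z_{t,j+1}$ to $z_{t,j}$ and remain feasible and optimal. Since $c_{t,j}$ is nonincreasing in $j$, so is $y_{t,j}$. It follows that
$$\beta_{t,i}\triangleq\frac1{r_0}\sum_{j=i}^{T-1}\gamma^{j-i}y_{t,j}$$
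is nonincreasing in $i$.

Feasibility gives $\sum_{t\le i}\beta_{t,i}\le d_i$. Increase each $\beta_{i,i}$ until equality holds, which preserves monotonicity. We now have $\gamma^ir_0\beta_{t,i}\ge\sum_{j\ge i}z_{t,j}$, so $\Delta_t\le\sum_{j\ge t}(\gamma^jc_{t,j}-z_{t,j})$. Sum over $t$ and apply (9). ∎

**Lemma 3.** *Consider a block source with all $c_{t,j}\ge0$. Under any policy, the expected discounted reward collected inside a block starting at $t$, counted as zero if no block starts there, is at most $\Delta_t$.*

*Proof.* Let $\nu$ be the probability that a block starts at $t$. We may assume $\nu>0$. Condition on this event, on $s_0,\dots,s_{t-1}$, and on the seed of the policy. Sleeping reveals nothing, so the first slot $i\ge t$ in which the node harvests is now determined. If there is no such slot, the reward is zero.

Otherwise, let $\alpha_j\in\{0,1\}$ indicate whether the node harvests at $j$ when all its observations in $[t,j-1]$ are good. These indicators are also determined, and they vanish for $j<i$. They give the node's action in every slot of a burst block, including the closing $B$. Burst blocks therefore contribute
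$$\frac1\nu\sum_j\alpha_j\gamma^jc_{t,j}\le\frac1\nu\sum_{j\ge i}\gamma^jc_{t,j}.$$
A pause never yields a positive reward, and it causes a failure at $i$ if it contains that slot. Pauses therefore contribute at most $-\gamma^ir_0\beta_{t,i}/\nu$. The conditional expectation is at most $\Delta_t/\nu$, and the lemma follows. ∎

## IV. Online Learning with Unknown Transition Statistics

We now remove the statistics as well. The horizon $T\ge2$ is finite and $\gamma=1$.

### A. A guarantee for each path

Fix a path of the source. Define the *loss* $L$ as $r_1$ times the number of good slots slept through, plus $r_0$ times the number of failures. The total reward is $r_1\#\{t:s_t=G\}-L$.

The bound $W_n$ is a sum of charges to consecutive pairs of states. For $n\ge1$, let $\lambda_t(n)$ equal $r_1(n-1)/2$, $r_0/n$, $r_0$ or $0$ according as $s_{t-1}s_t$ is $BG$, $BB$, $GB$ or $GG$. For permanent sleep, let $\lambda_t(0)=r_1\mathbf 1\{s_t=G\}$. Put $\Lambda_n=\sum_t\lambda_t(n)$.

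Two consecutive attempts reveal $\lambda_t(n)$ for every $n$. We can therefore combine label-efficient sampling [15] with the second-order multiplicative update of [16].

### B. Learning algorithm

Let $r=r_0+r_1$, $M=\lceil T^{1/3}\rceil$ and $\eta=1/(2rM)$.

**Algorithm 1.**

1. Mark each slot in advance as a *test*, independently with probability $1/M$. Give weight $1$ to each *mode* $n\in\{0,\dots,M\}$.
2. For each test $t$, harvest in slots $t-1$ (if $t\ge1$) and $t$. Then multiply the weight of each mode $n$ by $1-\eta\lambda_t(n)$.
3. At the start and after each update, draw a mode $n$ in proportion to the weights. If $n\ge1$, also draw a uniform residue $u$ modulo $n$.
4. In mode $n\ge1$, harvest after every success and in every slot congruent to $u$ modulo $n$. In mode $0$, harvest only for tests.

**Proposition 5.** *On every path, Algorithm 1 satisfies*
$$\mathbb EL\le\min_{0\le n\le M}\Lambda_n+r\big[3T/M+2M^2\ln(M+1)\big].$$
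*Consequently, on every source with constant statistics it earns at least $TfW-O(rT^{2/3}\log T)$ in expectation, with an absolute implied constant.*

*Proof.* Let $n_t$ be the mode in force at slot $t$. Condition on the tests and modes, which leaves the residues uniform. We first bound the loss by the charges.

Apart from attempts made for tests, there are no failures in mode $0$. In mode $n_t\ge1$, a slot that ends a pair $BB$ is tried with probability $1/n_t$, and a slot that ends a pair $GB$ costs at most $r_0$. Good slots missed in mode $0$ are covered by $\lambda_t(0)$.

Suppose a good slot $t$ is missed in a positive mode, and its burst began at slot $v$. There was no test in $[v,t-1]$, since after the last such test the node would have continued harvesting through $t$. The mode and residue are thus those in force at $v$, and no slot of $[v,t]$ has that residue. The expected number of such slots in the burst is at most $(n_v-1)/2$, so their cost is covered by $\lambda_v(n_v)$.

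Attempts made for tests cost at most $2r_0T/M$ in expectation. Hence
$$\mathbb EL\le\mathbb E\sum_t\lambda_t(n_t)+2r_0T/M.\tag{10}$$

Let $\bar\lambda_t$ be the mean of $\lambda_t(\cdot)$ under the normalized weights at slot $t$. It has the same expectation as $\lambda_t(n_t)$, and it is independent of whether $t$ is a test. A test multiplies the total weight by $1-\eta\bar\lambda_t\le e^{-\eta\bar\lambda_t}$. Also $\eta\lambda_t(n)\le1/2$, and $\ln(1-x)\ge-x-x^2$ on $[0,1/2]$. Comparing the logarithm of the final total weight with that of mode $n$, and taking expectations, gives
$$\mathbb E\sum_t\lambda_t(n_t)\le\Lambda_n+\eta\sum_t\lambda_t(n)^2+\frac{M\ln(M+1)}\eta.\tag{11}$$

Take $n\le M$ minimizing $\Lambda_n$. We claim that $\sum_t\lambda_t(n)^2\le r^2T$. This is immediate for $n\le1$. For $n\ge2$, let $K$ be the number of bursts. Then $\Lambda_n\le\Lambda_{n-1}$ gives $Kr_1/2\le r_0T/(n(n-1))$, so
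$$\sum_t\lambda_t(n)^2\le r_0^2T+Kr_1^2(n-1)^2/4\le r_0^2T+r_0r_1T/2\le r^2T.$$
Together with (10) and (11), this proves the first assertion.

For constant statistics and $t,n\ge1$, we have $r_1\Pi_G-\mathbb E\lambda_t(n)=fW_n$. For $n=0$ this difference is $0$. Slot $0$ changes the total by at most $rM$ when $n\le M$. Finally, $fW_n\le fW_M+r_0/M$ for $n>M$. The second assertion follows. ∎

## V. Numerical Examples

Both examples use $r_0=r_1=1$ and the average reward. On the Markov chain, the cycle between two failures of $\pi^{n-1}$ contains $h_n=T_G\Pi_G(1-(1-p-q)^n)$ successes on average. That policy therefore earns $(h_n-1)/(h_n+n)$ per slot. Since $h_n$ is concave, this quantity is unimodal in $n$.

### A. A source on which no policy gains

Let $T_G=3$ and $T_B=4$. On the Markov chain $h_2=17/16>1$, so harvesting pays. Yet $W=0$.

The source of Proposition 3 shows why. It concatenates the blocks $B$, $BB$ and $G^\ell B$, each with probability $1/3$, where $\mathbb P(\ell=j)=2^{1-j}$ for $j\ge2$. Waking in the first slot of a block is worth at most $\frac13\cdot2-\frac23=0$. Waking in the second is worth at most $\frac13\cdot1-\frac13=0$. Every later slot of a burst block is a fair bet.

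### B. The cost of trusting the Markov model

Let $T_G=14$ and $T_B=51$. The best sleeping time for the Markov chain is $N=12$, and the maximin period is $10$. On the Markov chain, a window of length $n$ earns
$$\Pi_GT_G\big(1-(1-p)^n\big)-1+\Pi_G(1-p)^{n-1}.$$
Evaluating these formulas gives the following net energy per burst, that is, per $65$ slots.

| Policy | Markov chain | Worst source with the same $p,q$ |
|---|---|---|
| Sleep 12 slots after a failure | 4.91 | −2.85 |
| Periodic, period 13 | 4.77 | 3.15 |
| Periodic, period 10 | 4.48 | 3.50 |

The first worst case is Proposition 4(a). The other two are $W_{13}$ and $W_{10}$, attained when every burst has length $14$. The first two policies differ only in whether the timer is restarted. Letting it run gives up about 3% on the Markov chain and turns a possible steady loss into a guaranteed gain.

## VI. Conclusions and Future Work

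### A. Conclusions

We determined how much energy a node can guarantee when it knows the transition statistics of an intermittent source but cannot rely on the Markov property. Under (2), wake-up windows fixed in advance are optimal, and a source built from bursts and decoy pauses is least favourable. For constant statistics the policy is a free-running periodic timer. Its long-run guarantee remains attainable when the statistics are unknown.

### B. Future Work

We have not solved the rapidly alternating region $1-p<\tau<q$, which lies outside the model of [1]. A different answer is needed there. For $p=q=1$ the node can earn $r_1$ per burst, which exceeds $W$. Time-varying statistics that violate (2) also remain open, as do sources with several energy levels.

Finally, we do not know whether the exponent $2/3$ in Proposition 5 can be lowered.

## References

[1] Z. Zou, A. Gidmark, T. Charalambous and M. Johansson, "Optimal radio frequency energy harvesting with limited energy arrival knowledge," arXiv:1508.00285, 2015.

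[2] A. Laourine and L. Tong, "Betting on Gilbert-Elliot channels," *IEEE Trans. Wireless Commun.*, vol. 9, 2010.

[3] R. Ortner, D. Ryabko, P. Auer and R. Munos, "Regret bounds for restless Markov bandits," arXiv:1209.2693, 2012.

[4] G. N. Iyengar, "Robust dynamic programming," *Math. Oper. Res.*, vol. 30, 2005.

[5] S. Yang and J. Chen, "A maximin optimal online power control policy for energy harvesting communications," arXiv:1912.02028, 2019.

[6] R. E. Barlow, L. C. Hunter and F. Proschan, "Optimum checking procedures," *J. SIAM*, vol. 11, 1963.

[7] J. B. Keller, "Optimum checking schedules for systems subject to random failure," *Management Sci.*, vol. 21, 1974.

[8] F. Beichelt, "Minimax inspection strategies for single unit systems," *Naval Res. Logist. Quart.*, vol. 28, 1981.

[9] H. Diamond, "Minimax policies for unobservable inspections," *Math. Oper. Res.*, vol. 7, 1982.

[10] D. Hunter, "An upper bound for the probability of a union," *J. Appl. Probab.*, vol. 13, 1976.

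[11] K. J. Worsley, "An improved Bonferroni inequality and applications," *Biometrika*, vol. 69, 1982.

[12] D. Padmanabhan and K. Natarajan, "Tree bounds for sums of Bernoulli random variables: A linear optimization approach," arXiv:1910.06321, 2019.

[13] H. M. Wagner and T. M. Whitin, "Dynamic version of the economic lot size model," *Management Sci.*, vol. 5, 1958.

[14] A. Schrijver, *Theory of Linear and Integer Programming*. Wiley, 1986.

[15] N. Cesa-Bianchi, G. Lugosi and G. Stoltz, "Minimizing regret with label efficient prediction," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[16] N. Cesa-Bianchi, Y. Mansour and G. Stoltz, "Improved second-order bounds for prediction with expert advice," *Mach. Learn.*, vol. 66, 2007.
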